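# Locality of maximum entropy group knockoffs along a chromosome

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order group knockoffs are defined by an optimization problem in which one semidefinite constraint ties all groups together. In genome-wide association studies (GWAS), the problem is made tractable by cutting the genome into blocks that are treated as independent. We ask whether the cuts are needed: how much does the optimal knockoff at one locus depend on correlations far from it?

Suppose that segments of at most $b$ groups form a Gaussian Markov chain, and that $m$ knockoff copies are drawn. We prove that the maximum entropy (ME) solution satisfies its constraint with a relative margin of at least $(1+mb)^{-2}$, and that this constant is sharp. We then show that the influence of distant variables decays exponentially over a length of order $mb$ segments. This order is optimal for $b\ge2$. For $b=1$, the decay is at least as fast as $(2-\sqrt3)^L$ at distance $L$, for every $m$. No bound involves the length of the chain or its condition number. Solutions computed on overlapping windows can therefore be stitched, in linear time, into exactly valid knockoffs for a whole chromosome.

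Both the criterion and the geometry matter. SDP knockoffs are not local even for an AR(1) process, and ME knockoffs are not local on general sparse graphs. When partial correlations merely decay, a uniform margin exists for every $m$ if and only if an associated random walk is recurrent.

## 1 Introduction

A GWAS searches a very long list of correlated variants for those that carry information on a trait. The knockoff framework (Barber and Candès, 2015; Candès et al., 2018) does so with false discovery rate control, by comparing each variable with synthetic controls. Since neighboring variants are often nearly collinear, it is common to test them in groups (Dai and Barber, 2016).

Chu et al. (2023) developed solvers for second-order group knockoffs under three criteria. These are the semidefinite programming criterion (SDP), minimum variance-based reconstructability (MVR; Spector and Janson, 2022), and maximum entropy (ME; Gimenez and Zou, 2019). They found that ME tends to perform best, and proved that it can be computed from the *key* variables through which each group depends on the others. To analyze the genome, they split it into 1703 blocks and set all correlations between blocks to zero.

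Their theorem concerns conditional independence within a group. We consider conditional independence *between* groups, which could replace the assumption of independent blocks. Sparse precision matrices are known to describe linkage disequilibrium (LD) well (Salehi Nowbandegani et al., 2023). If the blocks form a Markov chain, is the ME solution at one locus still determined by the LD near it? If so, are separately computed pieces jointly feasible?

Earlier work obtains local computations by giving up the optimizer. Candès et al. (2018) solve a block-diagonal approximation and shrink the result by one global factor until it is feasible. Bates et al. (2021) condition on separating variables, whose knockoffs then equal the originals. Liu and Rigollet (2019) give an explicit local construction for one copy, which is feasible on trees but not in general.

In optimization, Shin, Anitescu and Zavala (2022) prove exponential decay of sensitivity for graph-structured programs, building on Demko, Moss and Smith (1984). Their result concerns small perturbations, and its rate is uniform under uniform regularity assumptions on the Hessian and the constraints. For knockoffs, such regularity is the main difficulty, because the objective is singular at the boundary of the feasible set. A closely related eigenvalue bound is assumed in the power analysis of Fan et al. (2020). Spector and Janson (2022) observe that it often fails for SDP, and analyze MVR without it. To our knowledge, no dimension-free margin or locality bound has been proved for these optimizers.

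We prove both for ME, allowing perturbations of any size. The margin comes from the phase-twisting argument of Mermin and Wagner (1966), whose connection with recurrence is well known in statistical physics (see Cassi, 1996). Locality comes from an exact identity between two ME solutions, to which we apply the exponential weights of Combes and Thomas (1973).

Section 2 fixes notation. Sections 3 and 4 give the margin and locality theorems, and Section 5 turns them into an algorithm. Section 6 removes the assumption of exact zeros. Section 7 uses special covariances to show the limits of the theory. All proofs are in the supplement.

## 2 Problem statement

Let $X\in\mathbb R^p$ have covariance $\Sigma\succ0$ and precision matrix $\Omega=\Sigma^{-1}$. Its coordinates are partitioned into groups $\gamma=1,\dots,g$. We draw $m\ge1$ knockoff copies and write
$$a=\frac m{m+1}.$$
The joint covariance $G_S$ of $X$ and its copies has diagonal blocks $\Sigma$ and off-diagonal blocks $\Sigma-S$, where $S=\operatorname{diag}(S_1,\dots,S_g)$. The matrix $S$ is *feasible* if $S\succeq0$ and $D=\Sigma/a-S\succeq0$. For Gaussian $X$, every feasible $S$ gives exactly valid group knockoffs.

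The criteria of Chu et al. (2023) are
$$\max_S\ \log\det D+m\log\det S,\tag{ME}$$
$$\min_S\ \operatorname{tr}D^{-1}+m^2\operatorname{tr}S^{-1},\tag{MVR}$$
and SDP, which for standardized singleton groups minimizes $\sum_j|1-S_{jj}|$.

The **margin** $\mu(S)$ is the largest $\mu$ such that $aS\preceq(1-\mu)\Sigma$. The average of $X$ and its $m$ copies has covariance $\Sigma-aS$. A zero margin thus means that some linear combination of the features can be reconstructed exactly from the knockoffs.

We compare two solutions in the Thompson metric
$$d(S_\gamma,S'_\gamma)=\min\{t\ge0:\ e^{-t}S_\gamma\preceq S'_\gamma\preceq e^tS_\gamma\}.$$
Standardizing the variables does not change the ME margin, so we do not require $\Sigma$ to have unit diagonal.

**Definition 1.** The model is a *$(b,k)$-chain* if the groups can be merged into consecutive *segments*, each of at most $b$ groups, such that $\Omega$ is block tridiagonal with respect to the segments and its off-diagonal blocks have rank at most $k$. We write
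$$\nu=1+mb.$$

For Gaussian $X$, this says that the segments form a Markov chain. Groups may have any size, and correlations may be arbitrarily close to one. Independent blocks correspond to $k=0$. Under the group-key property of Chu et al. (2023), the rows of $\Omega$ for non-key variables vanish outside their own group. In that case $k$ is at most the largest number of keys in a segment.

# Methods

## 3 A sharp margin for ME and MVR knockoffs

Both objectives diverge at the boundary, so their solutions have a positive margin. This alone gives no uniform bound, since one small eigenvalue of $D$ could be traded for gains in many groups. On a chain, the trade is limited.

**Theorem 1.** *For every $(b,k)$-chain, the ME and MVR solutions satisfy*
$$\mu(S)\ge\nu^{-2}.$$
*For all $m$ and $b$, the infimum of the ME margin over $(b,1)$-chains equals $\nu^{-2}$. The ME solution also satisfies*
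$$S_\gamma\succeq\frac{m+1}{\nu^2}\,(\Omega_{\gamma\gamma})^{-1}\ \text{ for every }\gamma,\qquad \lambda_{\min}(G_S)\ge\frac{m+1}{\nu^2}\,\lambda_{\min}(\Sigma).\tag{1}$$

The proof is in Section S2. When the groups themselves form a Markov chain, the margin bound reads
$$S\preceq\frac{m+2}{m+1}\,\Sigma .$$
In other words, the solution for $m$ copies is always feasible for $m+1$ copies.

The first bound in (1) guarantees each group a fixed fraction of its conditional covariance. For $m=1$, the second also bounds the smallest eigenvalue of the Schur complement $2S-S\Omega S$. For ME knockoffs on chains, the condition that Fan et al. (2020) impose on this matrix therefore follows from their condition on $\Sigma$.

## 4 Exploiting the Markov structure

Consider two chains, possibly of different lengths. We say that they *agree to depth $L$ around $\gamma$* if they share a run $U$ of consecutive segments, containing $\gamma$, such that:

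- the groups in $U$ are the same, and $\Omega_{UU}=\Omega'_{UU}$;
- any segment of $U$ that has a neighbor outside $U$, in either chain, is at least $L$ segments away from the segment of $\gamma$.

Outside $U$, the chains need not resemble each other.

**Theorem 2.** *If two $(b,k)$-chains agree to depth $L\ge1$ around $\gamma$, their ME solutions satisfy $d(S_\gamma,S'_\gamma)\le\varepsilon_L$, where*
$$\varepsilon_L=\begin{cases}14\sqrt k\,(2-\sqrt3)^L,& b=1,\\[2pt] 6\nu\sqrt{bk}\,\exp(-\sqrt2\,L/\nu),& b\ge2.\end{cases}$$

The proof is in Section S3. The covariance itself need not decay: every entry of $\Sigma$ could exceed $0.99$. For $b=1$, the bound still shrinks by a factor of about $3.7$ with each additional group.

## 5 Group knockoffs for a whole chromosome

Theorem 2 says that a window determines the solution near its center, up to a small error. Theorem 1 says that a small error cannot destroy feasibility. Together they justify the following procedure.

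> **Algorithm 1.** ME group knockoffs from overlapping windows.
>
> 1. **Input:** the covariance $\Sigma$ of a $(b,k)$-chain, the number of copies $m$, and a depth $L\ge1$.
> 2. Split the segments into consecutive *cores* of $L$ segments each (the last may be shorter).
> 3. Extend each core by $L+1$ segments on both sides, stopping at the ends of the chain, to form a window $W$.
> 4. Solve (ME) for each $\Sigma_{WW}$, in parallel, and keep the blocks that lie in its core.
> 5. **Output:** the block-diagonal matrix $\hat S$ formed by these blocks.

**Corollary 1.** *Let $S$ be the ME solution for the whole chain. Then*
$$e^{-\varepsilon_L}S\preceq\hat S\preceq e^{\varepsilon_L}S.$$
*If $\varepsilon_L\le\nu^{-2}$, then $\hat S$ is feasible for $\Sigma$ without any shrinkage.*

The proof is in Section S4. The required depth does not grow with the chromosome. For example, take $b=1$, $m=5$ and at most four keys per group. Then $L=6$ gives $\varepsilon_L<0.011<1/36$. Windows of 20 groups thus yield exactly valid Gaussian knockoffs, with every block of $\hat S$ within about one percent of the global optimum.

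For bounded segment sizes and fixed $L$, Algorithm 1 takes time linear in $g$. The same is true of sampling. Let $\Pi_m=\mathbf 1\mathbf 1^t/m$ be the $m\times m$ averaging matrix. Given a centered $X$, each copy has mean $(I-\hat S\Omega)X$, and their joint covariance is
$$(I_m-\Pi_m)\otimes\hat S+\Pi_m\otimes\big((m+1)\hat S-m\hat S\Omega\hat S\big).$$
Only a block-diagonal and a block tridiagonal matrix need to be factored. The same formulas generate knockoff Z-scores from summary statistics (He et al., 2022).

## 6 Decaying partial correlations

Exact zeros in $\Omega$ are an idealization. Place the groups at distinct points $x_\gamma\in\mathbb Z^n$, and let
$$\rho_{\gamma\delta}=\big\|\Omega_{\gamma\gamma}^{-1/2}\Omega_{\gamma\delta}\Omega_{\delta\delta}^{-1/2}\big\|$$
be the largest partial canonical correlation between two groups. Let $f:\mathbb Z^n\to[0,\infty)$ be even, summable and not identically zero, with $f(0)=0$. The model has *envelope $f$* if $\rho_{\gamma\delta}\le f(x_\gamma-x_\delta)$ for all $\gamma\ne\delta$. Put
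$$e_f(\theta)=\sum_xf(x)\big(1-\cos(\theta\cdot x)\big).$$
Throughout, $d\theta$ is the uniform probability measure on $[-\pi,\pi]^n$. The symmetric random walk with step law proportional to $f$ is recurrent if and only if $\int d\theta/e_f(\theta)=\infty$ (Chung and Fuchs, 1951).

**Theorem 3.** *In every model with envelope $f$, the ME and MVR solutions satisfy*
$$\int\frac{d\theta}{\mu(S)+e_f(\theta)}\le m+1.\tag{2}$$
*If the walk is recurrent, their margins are at least a constant $\mu_0(f,m)>0$. If it is transient, then for every sufficiently large $m$ the infimum of the ME margin is zero, even among models with singleton groups and condition number at most $3$.*

On the line, an envelope proportional to $|x|^{-\alpha}$ therefore gives a uniform margin for all $m$ exactly when $\alpha\ge2$. Nearest-neighbor models have one in dimensions one and two, but not in dimension three.

**Theorem 4.** *Let $n\le2$ and $f(x)=Ae^{-|x|/\ell}$ for $x\ne0$. Consider two models with envelope $f$ and at most $k$ variables per group. Suppose they have the same groups, positions and precision submatrix within distance $L$ of $x_\gamma$. Then their ME solutions satisfy*
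$$d(S_\gamma,S'_\gamma)\le c_1\sqrt k\,e^{-c_2L},$$
*where $c_1,c_2>0$ depend only on $A$, $\ell$ and $m$.*

The proofs are in Sections S5 and S6. A principal submatrix $\Omega_{WW}$ inherits the envelope. Stitching therefore works here too, if each window is solved with precision matrix $\Omega_{WW}$.

# Results

## 7 Exact calculations under special covariances

The three propositions below are proved in Section S7.

### 7.1 The decay length

The difference between the two cases of Theorem 2 is real. Once $b\ge2$, the decay length can be of order $mb$.

**Proposition 1.** *Let $b\ge2$, $h=\lfloor b/2\rfloor$ and $L\ge mh/2$. There are two $(b,2)$-chains that agree to depth $L$ around a group $\gamma$ and whose ME solutions satisfy*
$$d(S_\gamma,S'_\gamma)\ge\nu^{-2}\exp\big(-4(L+2)/(mh)\big).$$

### 7.2 The SDP criterion

Gimenez and Zou (2019) observed that SDP can set some $S_{jj}$ to zero, which makes $X_j$ undiscoverable. Which variables suffer can be decided arbitrarily far away.

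**Proposition 2.** *Let $\Sigma_{ij}=\varrho^{|i-j|}$, with singleton groups and odd $p\ge5$. As $\varrho\uparrow1$, every SDP solution satisfies*
$$\frac a{1-\varrho^2}\,(S_{11},\dots,S_{pp})\to\big(1,0,\tfrac12,0,\dots,\tfrac12,0,1\big).$$

The limit for the middle variable is $1/2$ if $p\equiv1\pmod4$ and $0$ if $p\equiv3\pmod 4$. Adding one variable at each end switches between these cases, however long the chain. Theorem 2 thus has no analogue for SDP.

### 7.3 General sparse graphs

Sparsity and good conditioning do not suffice for locality, even for ME.

**Proposition 3.** *For all $m$ and $L$, there are two precision matrices with singleton groups, at most $38^2+1$ nonzero entries per row, and condition number at most $361$, with the following property. They agree within graph distance $L$ of some variable, but their ME solutions are $sI$ and $s'I$ with $s>0.6$ and $s'<0.56$.*

## 8 Discussion

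Along a chain, ME group knockoffs are determined locally, at a rate that strong correlations cannot slow down. Independence between LD blocks is therefore not needed to solve the problem in pieces. Overlapping windows give nearly the global optimum while retaining the dependence across block boundaries.

Our results have several limitations. They take $\Sigma$ as given, and validity is only of second order when $X$ is not Gaussian. We have not fitted chains to genetic data, where $b$ may be large. The decay length in Theorem 2 has the right order, but we do not claim that the prefactors are sharp, and the guaranteed windows may be much longer than necessary. Finally, MVR shares the margin of ME, but we do not know whether it satisfies Theorem 2.

# Supplementary information

## S1 Normalization and optimality conditions

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For strictly feasible $S$, define
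$$Q=aS^{1/2}\Omega S^{1/2},\qquad C=(I-Q)^{-1},\qquad K=C-I=S^{1/2}D^{-1}S^{1/2}.$$
Then $0\prec Q\prec I$, $K\succ0$, and $\mu(S)=1-\|Q\|=1/\|C\|$. The group and segment blocks of $Q$ have the same ranks as those of $\Omega$.

The ME objective is strictly concave, the MVR objective is strictly convex, and both diverge at the boundary. Each therefore has a unique solution, characterized by stationarity. For ME the condition is $(D^{-1})_{\gamma\gamma}=mS_\gamma^{-1}$, that is,
$$K_{\gamma\gamma}=mI\quad\text{for every }\gamma.\tag{S.1}$$
For MVR it is $(D^{-2})_{\gamma\gamma}=m^2S_\gamma^{-2}$. Since $((D^{-1})_{\gamma\gamma})^2\preceq(D^{-2})_{\gamma\gamma}$ and the square root is operator monotone, MVR satisfies $K_{\gamma\gamma}\preceq mI$.

In both cases, $(v^tKv)^{1/2}\le\sqrt m\sum_\gamma|v_\gamma|$ by the triangle inequality. Hence, for a segment $j$ of at most $b$ groups,
$$K_{jj}\preceq mb\,I,\qquad C_{jj}\preceq\nu I.\tag{S.2}$$

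We also use the following elementary bound. For a positive definite $M$ and two disjoint index sets, labeled $1$ and $2$,
$$\|M_{12}\|\le\big\|M_{11}^{-1/2}M_{12}M_{22}^{-1/2}\big\|\,\big(\|M_{11}\|\,\|M_{22}\|\big)^{1/2}.\tag{S.3}$$
The first factor on the right is at most one. It equals $\rho_{\gamma\delta}$ if the sets are the groups $\gamma,\delta$ and $M$ is obtained from $\Omega$ by a group-block-diagonal congruence.

## S2 Proof of Theorem 1

### S2.1 Twisting the top eigenvector

Split the variables into sets placed at distinct points $x\in\mathbb Z^n$. Let $\psi$ be a real unit eigenvector of $Q$ with eigenvalue $\|Q\|$. Let $\psi^\theta$ be the unit vector with components $e^{i\theta\cdot x}\psi_x$, and put $\phi(\theta)=(\psi^\theta)^*Q\psi^\theta$.

Jensen's inequality for the spectral measure of $Q$ gives $(\psi^\theta)^*C\psi^\theta\ge1/(1-\phi(\theta))$. Averaging over $\theta$ removes the off-diagonal blocks of $C$, so
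$$\int\frac{d\theta}{1-\phi(\theta)}\le\sum_x\psi_x^tC_{xx}\psi_x\le\max_x\|C_{xx}\|.\tag{S.4}$$

For a chain, place segment $j$ at $j\in\mathbb Z$. Since $Q$ is real and block tridiagonal, $\phi$ is an affine function of $\cos\theta$. As $\phi(\pi)\ge0$,
$$\phi(\theta)=\phi(0)\cos^2(\theta/2)+\phi(\pi)\sin^2(\theta/2)\ge(1-\mu)\cos^2(\theta/2).$$
By (S.2) and (S.4),
$$\nu\ge\int\frac{d\theta}{1-(1-\mu)\cos^2(\theta/2)}=\mu^{-1/2}.$$

To prove (1), note that $K=QC\preceq\nu^2Q$. With (S.1), this gives $mI\preceq\nu^2aS_\gamma^{1/2}\Omega_{\gamma\gamma}S_\gamma^{1/2}$, which is the first bound. The eigenvalues of $G_S$ are those of $S$ and of $(m+1)(\Sigma-aS)\succeq(m+1)\nu^{-2}\Sigma$. Since $\|\Omega_{\gamma\gamma}\|\le1/\lambda_{\min}(\Sigma)$, the second bound follows.

### S2.2 Sharpness

For small $\epsilon>0$, let $u=\nu-(b-1)\epsilon$ and $r=(u-1)/(u+1)$. Let $R$ be the $N\times N$ matrix with entries $r^{|i-j|}$. Its inverse is tridiagonal. Its Toeplitz symbol is nonconstant with range $[1/u,u]$, so $R\succ I/u$ and $\|R\|\to u$ as $N\to\infty$.

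Take $N$ segments of $b$ singleton groups, and set
$$C=uR\otimes\Pi_b+(1+\epsilon)I_N\otimes(I_b-\Pi_b),\qquad\Omega=(I-C^{-1})/a.$$
Since $C\succ I$, the matrix $\Omega$ is positive definite, and it defines a $(b,1)$-chain. Every diagonal entry of $C$ equals $(u+(b-1)(1+\epsilon))/b=m+1$. Thus $S=I$ is strictly feasible and satisfies (S.1), so it is the ME solution. Its margin $1/\|C\|$ tends to $u^{-2}$. Now let $\epsilon\to0$. ∎

## S3 Proof of Theorem 2

We compare each chain with the smaller model whose precision matrix is $\Omega_{UU}$. This model is the same for both chains, so the triangle inequality will finish the proof.

### S3.1 An identity between two ME solutions

In this subsection, $\Omega$ is arbitrary, $U$ is any union of groups, and $O$ is its complement. Let $S,Q,C,K$ belong to the ME solution for $\Omega$, and let $S^\circ,Q^\circ,C^\circ,K^\circ$ belong to the ME solution for $\Omega_{UU}$. Define
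$$T=(S^\circ)^{1/2}S_{UU}^{-1/2},\qquad E=T-T^{-t},\qquad B=TQ_{UO},$$
where $T^{-t}=(T^{-1})^t$. Both $T$ and $E$ are group-block-diagonal.

If $\sigma$ runs over the singular values of $T_\gamma$, then those of $E_\gamma$ are $|\sigma-1/\sigma|\ge|\log\sigma^2|$. The $\sigma^2$ are the eigenvalues of $S_\gamma^{-1/2}S^\circ_\gamma S_\gamma^{-1/2}$. Hence
$$d(S_\gamma,S^\circ_\gamma)\le\|E_\gamma\|_F.\tag{S.5}$$

We have $Q^\circ=TQ_{UU}T^t$. Therefore $\begin{pmatrix}Q^\circ&B\\B^t&Q_{OO}\end{pmatrix}$ is a group-block-diagonal congruence of $\Omega$, and its two diagonal blocks have norm below one. By (S.3),
$$\|B\|\le1,\qquad\|B_{\delta\delta'}\|\le\rho_{\delta\delta'}.\tag{S.6}$$

Let $\mathcal P$ be the map that keeps the group-diagonal blocks of a matrix and sets the others to zero.

**Lemma S1.** *We have*
$$\mathcal P(C^\circ EK_{UU})=\mathcal P(C^\circ EC_{UU})-(m+1)E=\mathcal P(C^\circ BK_{OU}).$$

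*Proof.* The first equality holds because $\mathcal P(C^\circ E)=(m+1)E$, by (S.1).

The $UU$ block of $(I-Q)C=I$ is $(I-Q_{UU})C_{UU}-Q_{UO}K_{OU}=I$. Also,
$$T(I-Q_{UU})=T-Q^\circ T^{-t}=E+(I-Q^\circ)T^{-t}.$$
Multiplying the block equation on the left by $C^\circ T$ therefore gives
$$C^\circ EC_{UU}+T^{-t}C_{UU}-C^\circ BK_{OU}=C^\circ T.$$
Apply $\mathcal P$. By (S.1), $\mathcal P(T^{-t}C_{UU})=(m+1)T^{-t}$ and $\mathcal P(C^\circ T)=(m+1)T$, which gives the second equality. ∎

**Lemma S2.** *Let $w$ be a positive diagonal matrix on $U$ that is constant on each group, and let $Q_w=wQ^\circ w^{-1}$. Suppose that $\|Q_w\|\le1$ and $(Q_w+Q_w^t)/2\preceq(1-\tau)I$, with $\tau>0$. Then*
$$\|wE\|_F^2\le\frac2{m\tau}\operatorname{tr}(wBK_{OO}B^tw).$$

*Proof.* Let $V\sim\mathcal N(0,K)$ and $C_w=wC^\circ w^{-1}=(I-Q_w)^{-1}$. Put
$$\xi=wEV_U,\qquad\zeta=wBV_O,\qquad u=C_w^t\xi.$$
Take the trace inner product of Lemma S1 with the block-diagonal matrix $w^2E$. This gives $\mathbb E\,\xi^tC_w\xi=\mathbb E\,\xi^tC_w\zeta$, that is,
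$$\Gamma:=\mathbb E\,u^t\xi=\mathbb E\,u^t\zeta.$$
Since $\xi=(I-Q_w^t)u$, the two hypotheses give
$$u^t\xi\ge\tau|u|^2,\qquad2u^t\xi-|\xi|^2=|u|^2-|Q_w^tu|^2\ge0.$$
The first inequality and Cauchy–Schwarz yield $\Gamma^2\le(\Gamma/\tau)\,\mathbb E|\zeta|^2$. The second then yields
$$\mathbb E|\xi|^2\le2\Gamma\le(2/\tau)\,\mathbb E|\zeta|^2.$$
Finally, $\mathbb E|\xi|^2=m\|wE\|_F^2$ by (S.1), and $\mathbb E|\zeta|^2$ is the stated trace. ∎

### S3.2 General segments

**Lemma S3.** *Let $M$ be block tridiagonal with $0\preceq M\preceq yI$. Let $w$ equal $w_jI$ on block $j$, where $w_j>0$ and $|\log(w_{j+1}/w_j)|=\eta$ for all $j$. Then $M_w=wMw^{-1}$ satisfies*
$$\|M_w\|\le y\cosh\eta,\qquad\tfrac12(M_w+M_w^t)\preceq\tfrac12y(1+\cosh\eta)I.$$

*Proof.* Let $J$ equal $(-1)^jI$ on block $j$, and put $c=\cosh(\eta/2)$ and $s=\sinh(\eta/2)$. The symmetric part of $M_w$ is $H=c^2M-s^2JMJ$. Thus $-s^2yI\preceq H\preceq c^2yI$, which proves the second claim.

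The antisymmetric part $Z$ has blocks $Z_{j,j+1}=\pm\sinh(\eta)M_{j,j+1}$. Conjugating by suitable block phases shows that $iZ$ is unitarily equivalent to $\sinh(\eta)(M-JMJ)/2$. Hence $\|Z\|\le scy$.

For real unit vectors $u,v$, put $v_\pm=(u\pm v)/2$, so that $|v_+|^2+|v_-|^2=1$. Then
$$u^tM_wv=v_+^tHv_+-v_-^tHv_-+2v_-^tZv_+\le y\,(c|v_+|+s|v_-|)^2\le y\cosh\eta.\qquad∎$$

Let $j_0$ be the segment of $\gamma$. Take $\eta=\sqrt2/\nu$ and $w_j=e^{-\eta|j-j_0|}$. The model $\Omega_{UU}$ is a chain, so Theorem 1 gives $\|Q^\circ\|\le y:=1-\nu^{-2}$. Since $\cosh\eta\le e^{\eta^2/2}=e^{1/\nu^2}$, we have $y\cosh\eta\le1$. By Lemma S3, the hypotheses of Lemma S2 hold with $\tau=(1-y)/2=1/(2\nu^2)$.

The matrix $B$ has at most two nonzero segment blocks, one at each end of $U$. They lie in different block rows because $L\ge1$. Each has rank at most $k$ and, by (S.6), norm at most one. The weight on its row is at most $e^{-\eta L}$. By (S.2),
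$$\operatorname{tr}(wBK_{OO}B^tw)\le2k\,mb\,e^{-2\eta L}.$$
As $w_{j_0}=1$, Lemma S2 gives $\|E_\gamma\|_F\le\sqrt{8bk}\,\nu\,e^{-\eta L}$. Apply (S.5) to both chains and use $2\sqrt8<6$. This proves the case $b\ge2$.

### S3.3 Chains of single groups

Let $b=1$. On the space of group-block-diagonal matrices on $U$, with the trace inner product, consider the self-adjoint operator
$$\mathcal C(F)=\mathcal P(C^\circ FC_{UU}).$$
We need three facts about it.

*First, $\mathcal C\succeq(2m+1)\,\mathrm{Id}$.* By (S.1),
$$\langle F,\mathcal CF\rangle=\operatorname{tr}\big(F^t(I+K^\circ)F(I+K_{UU})\big)=(2m+1)\|F\|_F^2+\operatorname{tr}(F^tK^\circ FK_{UU}),$$
and the last term is nonnegative.

*Second, $\mathcal C^{-1}$ is tridiagonal in the group index.* Take independent $\Xi^\circ\sim\mathcal N(0,C^\circ)$ and $\Xi\sim\mathcal N(0,C)$. Both have block tridiagonal precision matrices, so both are Markov chains. The operator $\mathcal C$ is the covariance operator of the centered sequence $\Theta_j=\Xi^\circ_j\Xi_j^t$, $j\in U$.

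By independence, the conditional mean of $\Theta_{j+1}$ given both chains up to $j$ is $\Phi^\circ_j\Theta_j\Phi_j^t$, where $\Phi_j^\circ$ and $\Phi_j$ are their one-step regression matrices. This is linear in $\Theta_j$. The innovations of $\Theta$ are therefore given by an invertible bidiagonal map $\mathcal L$. They are uncorrelated, so their covariance $\mathcal D$ is block diagonal. Thus $\mathcal C^{-1}=\mathcal L^*\mathcal D^{-1}\mathcal L$ is tridiagonal.

*Third, the right side of Lemma S1 equals $\mathcal C(F)$ for some $F$ supported at the ends of $U$.* Let $l$ be the first group of $U$, and suppose it has a left neighbor. The Markov property of $\Xi$ and (S.1) give
$$K_{l-1,j}=K_{l-1,l}\,C_{lj}/(m+1)\qquad(j\ge l).$$
Set $F_l=B_{l,l-1}K_{l-1,l}/(m+1)$. Define the block at the right end in the same way if it has a right neighbor, and set all other blocks to zero. Then $BK_{OU}=FC_{UU}$, as required. By (S.3), $\|K_{l-1,l}\|\le m$. Each nonzero block of $F$ thus has norm at most one and rank at most $k$, so $\|F\|_F\le\sqrt{2k}$.

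Lemma S1 now reads $\mathcal CE-(m+1)E=\mathcal CF$. Equivalently,
$$\mathcal ME=F,\qquad\mathcal M=\mathrm{Id}-(m+1)\mathcal C^{-1}.$$
The operator $\mathcal M$ is tridiagonal, with spectrum in $[m/(2m+1),1]\subseteq[1/3,1]$. We invert it by polynomial approximation, as in Demko, Moss and Smith (1984). Let $q=2-\sqrt3$, and let $\mathsf T_n$ be the Chebyshev polynomials. For $|x|\le1$,
$$1+2\sum_{n\ge1}q^n\mathsf T_n(x)=\frac{1-q^2}{1-2qx+q^2}=\frac{\sqrt3}{2-x}.$$
With $\mathcal X=2\,\mathrm{Id}-3\mathcal M$, whose spectrum lies in $[-1,1]$, this gives
$$\mathcal M^{-1}=\sqrt3\Big(\mathrm{Id}+2\sum_{n\ge1}q^n\mathsf T_n(\mathcal X)\Big).$$
We have $\|\mathsf T_n(\mathcal X)\|\le1$, and the block of $\mathsf T_n(\mathcal X)F$ at $\gamma$ vanishes for $0\le n<L$. Therefore
$$\|E_\gamma\|_F\le\frac{2\sqrt3}{1-q}\,q^L\sqrt{2k}\le7\sqrt k\,q^L.$$
Applying (S.5) to both chains completes the proof. ∎

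## S4 Proof of Corollary 1

For a window $W$,
$$(\Sigma_{WW})^{-1}=\Omega_{WW}-\Omega_{WW^c}(\Omega_{W^cW^c})^{-1}\Omega_{W^cW}.$$
The left and right parts of $W^c$ are not linked in $\Omega$. The correction therefore changes only the diagonal blocks of the segments adjacent to $W^c$, and the window is again a $(b,k)$-chain.

Let $U$ be the core extended by $L$ segments on both sides. It contains none of the changed segments. The window and the full chain thus agree to depth $L$ around every group in the core, and Theorem 2 gives the first claim. If $\varepsilon_L\le\nu^{-2}$, Theorem 1 gives
$$a\hat S\preceq e^{1/\nu^2}(1-\nu^{-2})\,\Sigma\prec\Sigma.\qquad∎$$

## S5 Proof of Theorem 3

Apply (S.4) with the groups at their positions, so that its right side is at most $m+1$. By (S.3), $\|Q_{\gamma\delta}\|\le f(x_\gamma-x_\delta)$ for $\gamma\neq\delta$. Using $2|\psi_\gamma||\psi_\delta|\le|\psi_\gamma|^2+|\psi_\delta|^2$,
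$$1-\phi(\theta)=\mu+\sum_{\gamma\ne\delta}\psi_\gamma^tQ_{\gamma\delta}\psi_\delta\big(1-\cos(\theta\cdot(x_\gamma-x_\delta))\big)\le\mu+e_f(\theta).$$
This proves (2). In the recurrent case, the integral in (2) tends to infinity as $\mu\downarrow0$, by monotone convergence. This gives $\mu_0$.

Now suppose that the walk is transient. Let $G<\infty$ be its expected number of visits to its starting point. Let $\Lambda$ be a cube in $\mathbb Z^n$, and let $P_\Lambda$ be the transition matrix of the walk killed on leaving $\Lambda$. Put
$$t=\min\Big\{\tfrac12,\sum_xf(x)\Big\},\qquad\Omega=I+tP_\Lambda.$$
With singleton groups, this model has envelope $f$, and the spectrum of $\Omega$ lies in $[1/2,3/2]$. Let $\operatorname{diag}(s_x)$ be its ME solution, and let $\bar s$ be the average of the $s_x$. Since $as_x=Q_{xx}<1$, we have $s_x<2$. We let $\Lambda$ grow.

The matrix $s_*I$ with $s_*=1/(a(1+t))$ is strictly feasible, and its matrix $C$ is
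$$C^*=\frac{1+t}{t}(I-P_\Lambda)^{-1}.$$
The diagonal entries of $C^*$ are at most $c=(1+t)G/t$. By monotone convergence, they approach $c$ as the distance to the boundary grows. Hence $\sum_x(c-C^*_{xx})=o(|\Lambda|)$.

The ME objective has partial derivatives $(m+1-C^*_{xx})/s_*$ at $s_*I$. By concavity and the optimality of $(s_x)$,
$$0\le\frac1{|\Lambda|}\sum_x(m+1-C^*_{xx})(s_x-s_*)=(m+1-c)(\bar s-s_*)+o(1).$$
If $m+1>c$, it follows that $\bar s\ge s_*-o(1)$.

On the other hand, $|\Omega\mathbf 1-(1+t)\mathbf 1|^2=o(|\Lambda|)$ and $\|\Sigma\|\le2$. Thus $\mathbf 1^t\Sigma\mathbf 1/|\Lambda|\to1/(1+t)$. Testing $aS\preceq(1-\mu)\Sigma$ on $\mathbf 1$ gives $\bar s\le(1-\mu)(s_*+o(1))$. Therefore $\mu\to0$. ∎

## S6 Proof of Theorem 4

Since $e_f(\theta)=O(|\theta|^2)$ and $n\le2$, the walk is recurrent. Let $U$ consist of the groups within distance $L$ of $x_\gamma$, and use the notation of Section S3.1. The model $\Omega_{UU}$ has envelope $f$, so $\|Q^\circ\|\le1-\mu_0$ by Theorem 3.

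Choose $0<\eta<1/\ell$ such that $\sum_xf(x)(e^{\eta|x|}-1)\le\mu_0/2$, and put $w_\delta=e^{-\eta|x_\delta-x_\gamma|}$. Bounding block row and column sums gives $\|Q_w-Q^\circ\|\le\mu_0/2$. Lemma S2 therefore applies with $\tau=\mu_0/2$.

Let $V\sim\mathcal N(0,K)$, so that $\mathbb E|V_{\delta'}|^2\le mk$ for each group. By (S.6) and Minkowski's inequality,
$$\big(\mathbb E|wBV_O|^2\big)^{1/2}\le\sqrt{mk}\sum_{\delta\in U,\ \delta'\in O}w_\delta\,f(x_\delta-x_{\delta'})\le\sqrt{mk}\,\sum_xf(x)e^{\eta|x|}\sum_{|z|>L}e^{-\eta|z|}.$$
The last sum is $O(e^{-\eta L/2})$. Lemma S2, (S.5) and the triangle inequality give the result with $c_2=\eta/2$. ∎

## S7 Proofs of the propositions

### S7.1 Proposition 1

Let $N=2(L+2)$, so that $N>1+mh$. Let $P_\pm$ be the cyclic shift on $N$ sites, with the entry linking sites $L+2$ and $L+3$ set to $\pm1$. Put $h$ singleton groups at each site, and define
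$$\Omega_\pm=\tfrac14(2I+P_\pm+P_\pm^t)\otimes\Pi_h+\epsilon I.$$
Fold the cycle by letting segment $j$ consist of sites $j$ and $N+1-j$. Both models are then $(b,2)$-chains. They differ only inside segment $L+2$, so they agree to depth $L$ around any group in segment 1.

Each model is invariant under signed permutations that act transitively on the variables. By uniqueness, its ME solution has the form $(y_\pm/a)I$. The condition $\operatorname{tr}K=mNh$ determines $y_\pm$ as the root of a strictly increasing function on the feasible interval. As $\epsilon\to0$, this root converges to the root of
$$\frac1N\sum_{\theta:\ e^{iN\theta}=\pm1}\frac1{1-y\cos^2(\theta/2)}=1+mh,$$
where $\theta$ is taken modulo $2\pi$. It suffices to prove the claimed inequality strictly for these limits.

Write $y=4r/(1+r)^2$ with $0<r<1$. The summand equals $\frac{1+r}{1-r}\sum_{j\in\mathbb Z}r^{|j|}e^{ij\theta}$, so the equation becomes
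$$\frac{1+r}{1-r}\cdot\frac{1\pm r^N}{1\mp r^N}=1+mh.$$
Let $r_0=mh/(mh+2)$, at which the first factor equals $1+mh$. With the upper sign, the root satisfies $r_+<r_0$. With the lower sign, the left side tends to $N$ as $r\uparrow1$, so $r_0<r_-<1$. Since $1-y=\big(\frac{1-r}{1+r}\big)^2$,
$$1-y_+>\frac1{(1+mh)^2},\qquad1-y_-=\frac1{(1+mh)^2}\Big(\frac{1-r_-^N}{1+r_-^N}\Big)^2<\frac{1-r_0^N}{(1+mh)^2}.$$
Consequently,
$$\log(y_-/y_+)\ge y_--y_+>\nu^{-2}r_0^N\ge\nu^{-2}e^{-2N/(mh)}.\qquad∎$$

### S7.2 Proposition 2

Write $t_j=aS_{jj}/(1-\varrho^2)$ and $H_\varrho=(1-\varrho^2)\Omega$. The matrix $H_\varrho$ is tridiagonal, with diagonal $(1,1+\varrho^2,\dots,1+\varrho^2,1)$ and adjacent entries $-\varrho$. Feasibility means $t\ge0$ and
$$\big\|\operatorname{diag}(t)^{1/2}H_\varrho\operatorname{diag}(t)^{1/2}\big\|\le1.$$
This forces $t_j\le1$. For $\varrho$ near one we then have $S_{jj}<1$, so SDP maximizes $\sum_jt_j$. The norm above is continuous in $(t,\varrho)$ and homogeneous in $t$. Every limit point of solutions therefore solves the problem with $\varrho=1$.

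The matrix $H_1$ is the path Laplacian $\nabla^t\nabla$, where $\nabla$ is the incidence matrix. Its constraint is equivalent to $\nabla\operatorname{diag}(t)\nabla^t\preceq I$. After alternating signs, this reads
$$\sum_{j=1}^pt_j(z_{j-1}+z_j)^2\le\sum_{j=1}^{p-1}z_j^2\quad\text{for all }z\text{ with }z_0=z_p=0.\tag{S.7}$$
The vector $t^*=(1,0,\frac12,0,\dots,\frac12,0,1)$ satisfies (S.7), because $\frac12(u+v)^2\le u^2+v^2$. Its entries sum to $2+(p-3)/4$.

Conversely, taking $(z_1,\dots,z_{p-1})=(1,\frac12,\dots,\frac12,1)$ in (S.7) gives
$$\sum_jt_j+\tfrac54(t_2+t_{p-1})\le2+(p-3)/4.$$
So $t^*$ is optimal. Any optimizer has $t_2=t_{p-1}=0$ and attains equality in (S.7) at this $z$. The difference of the two sides is a nonnegative quadratic form, so its gradient vanishes there:
$$t_j(z_{j-1}+z_j)+t_{j+1}(z_j+z_{j+1})=z_j\qquad(1\le j\le p-1).$$
These equations give $t_1=t_p=1$, $t_3=\frac12$, and $t_j+t_{j+1}=\frac12$ for $3\le j\le p-3$. Hence $t=t^*$. ∎

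### S7.3 Proposition 3

Lubotzky, Phillips and Sarnak (1988) construct 38-regular Cayley graphs of arbitrarily large girth whose adjacency eigenvalues are all at least $-2\sqrt{37}$. Take such a graph and its bipartite double cover. On each, with adjacency matrix $M$, let
$$\Omega=(I-0.9\,M/38)^2.$$
Both matrices have spectrum in $[0.01,3.61]$ and at most $38^2+1$ nonzero entries per row. When the girth is large enough, they agree within distance $L$ of any vertex.

Both graphs are vertex-transitive, so the ME solutions are scalar matrices $sI$ and $s'I$. For the original graph, (S.1) gives $m+1\le\|C\|=1/(1-as\|\Omega\|)$. Thus
$$s\ge1/\|\Omega\|\ge\big(1+1.8\sqrt{37}/38\big)^{-2}>0.6.$$
The double cover has the eigenvalue $-38$, so its precision matrix has norm $3.61$. Feasibility then gives $s'\le1/(3.61\,a)\le2/3.61<0.56$. ∎
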